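# PRIVATE RL FROM ARBITRARY INITIAL STATES: GENERAL FUNCTION APPROXIMATION AT AN ADDITIVE COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For Bellman-complete classes of bounded Bellman–Eluder dimension, the best known regret under joint differential privacy has a privacy term of order $\sqrt{K/\varepsilon}$ over $K$ episodes. It also requires every user to begin in the same public state. We allow each user a private initial state, chosen by an adversary. Our algorithm, `Priv-SpanGOLF`, attains the leading regret term of non-private `GOLF`, plus a privacy term that is polylogarithmic in $K$. This holds for every sequence of initial states fixed in advance. It also holds against adaptive adversaries when the action set or the pool of initial states is finite, and their sizes affect only the additive term. With neither restriction, the privacy cost remains additive and the leading term grows by the square root of the dimension. All results extend to pure privacy and to infinite classes with finite covers.

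## 1 INTRODUCTION

In personalized reinforcement learning (RL), the initial state is what a user brings to the system, such as a medical record or a prompt. It is sensitive, and its distribution can shift over time. Joint differential privacy (JDP) lets a user's own actions depend on this information while hiding it from everyone else (Shariff & Sheffet, 2018; Vietri et al., 2020).

Existing JDP guarantees with general function approximation do not cover such users. He & Zhou (2026) prove $\widetilde O(K^{3/5})$ regret for stochastic MDPs with a fixed initial state. Anonymous (2027) obtains $\widetilde O(\sqrt{K/\varepsilon})$ with `Priv-LazyGOLF`, again from one public state, and asks whether the privacy cost can be additive. A dummy first stage would accommodate i.i.d. initial states, but not drifting or adversarial ones. We therefore ask:

*Can privacy have only an additive cost when the initial states are private and arbitrary?*

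We show that it can, with no further structural assumption on the function class.

1. **A private spanner of the confidence set.** We publish a few hypotheses whose inflated disagreement bounds $Q_1^\star$ everywhere. Each user can compute from them a policy that tests this disagreement (Section 4).

2. **Additive cost from adversarial initial states.** Theorem 5.1 gives regret $\widetilde O\big(H\sqrt{dK\log F}+\mathrm{poly}(d,H,\log F)/\varepsilon\big)$ for every sequence of initial states. Here $H$ is the horizon, $d$ bounds the Bellman–Eluder dimension, and $F$ is the stagewise class size. The theorem also covers adaptive adversaries and $\delta=0$.

3. **Extension to infinite classes.** Theorem 6.1 replaces cardinalities by covering numbers. It applies in particular to linear Bellman-complete classes.

### 1.1 Related Work

**Private RL.** The closest work is Anonymous (2027). We borrow from it the use of `AboveThreshold` as both trigger and selector, the deterministic cap on private calls, and the charging of switches to residual energy. Additive privacy costs are known for tabular MDPs (Vietri et al., 2020; Qiao & Wang, 2023). Weighted regression gives them for linear bandits with stochastic contexts (Chen et al., 2025) and adversarial contexts (Zhou, 2026). Luyo et al. (2021) allow user-specific initial states in linear MDPs, with $\widetilde O(K^{3/5})$ regret. Asi et al. (2023) combine sparse-vector triggers with exponential-mechanism resampling in private online learning.

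**General function approximation and adaptivity.** `GOLF` and the Bellman–Eluder dimension are due to Jin et al. (2021). Our counting lemma adapts the argument of Russo & Van Roy (2013). Qiao et al. (2023) and Xiong et al. (2024) combine global optimism with rare switching.

Our scores are multiscale versions of the saddle-point Huber Bellman error of Patterson et al. (2022). Our spanner is a nonlinear analogue of the barycentric spanner (Awerbuch & Kleinberg, 2008). Our sampler combines iterative reweighting (Clarkson, 1995) with the reward for optimism in Feel-Good Thompson sampling (Zhang, 2022).

## 2 PRELIMINARIES

### 2.1 Online RL with Arbitrary Initial States

**Interaction.** An unknown MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, and nonnegative rewards that sum to at most one. Maxima over $\mathcal A$ are assumed to be attained, and ties are broken publicly.

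A *pool* $\mathcal X\subseteq\mathcal S$ is fixed in advance and need not be known to the learner. In episode $k$, an adversary who sees the entire past picks $s_1^k\in\mathcal X$. The learner observes $s_1^k$ and runs a policy $\pi^k$. We write $x_h^k=(s_h^k,a_h^k)$ and
$$\mathsf{Reg}(K)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$
A sequence fixed in advance corresponds to $|\mathcal X|\le K$, however large $\mathcal S$ is.

**Function class.** Let $\mathcal F=\prod_{h=1}^H\mathcal F_h$, where $\mathcal F_h$ consists of functions $\mathcal S\times\mathcal A\to[0,1]$, and let $\mathcal F_{H+1}=\{0\}$. Until Section 6 the class is finite, with $N=|\mathcal F|$ and $F=\max_h|\mathcal F_h|$. Put $V_{f,h}(s)=\max_af_h(s,a)$ and let $\pi_f$ be the greedy policy. The Bellman operator and residual are
$$[\mathcal T_hf_{h+1}](x)=\mathbb E[r_h+V_{f,h+1}(s_{h+1})\mid x_h=x],\qquad e_h(f;x)=f_h(x)-[\mathcal T_hf_{h+1}](x).$$

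**Assumption 2.1 (Bellman completeness).** For all $h$, $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$.

It follows that $|e_h|\le1$ and, by backward induction, that $Q^\star\in\mathcal F$. Throughout, $\rho=K^{-1/2}$ and $\Lambda=\lceil\log_2(2K)\rceil$.

**Definition 2.2 (Point-mass Bellman–Eluder dimension).** For a function class $\mathcal H$, let $\dim(\mathcal H)$ be the largest $n$ for which there are points $x_1,\dots,x_n$, functions $\phi_1,\dots,\phi_n\in\mathcal H$, and a scale $\sigma\ge\rho$ with
$$\textstyle\sum_{i<j}\phi_j(x_i)^2\le\sigma^2\quad\text{and}\quad|\phi_j(x_j)|>\sigma\qquad\text{for all }j.$$
Set $d=1\vee\max_h\dim(\{e_h(f;\cdot):f\in\mathcal F\})$.

As in Anonymous (2027), the learner is given a public integer $D\ge d$.

### 2.2 Joint Differential Privacy

A user's record specifies an initial state and the responses to every action sequence. An algorithm is $(\varepsilon,\delta)$-JDP if, whenever two user sequences $U,U'$ differ only in user $j$,
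$$\mathbb P(\mathcal M_{-j}(U)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M_{-j}(U')\in E)+\delta\qquad\text{for all events }E.$$
Here $\mathcal M_{-j}$ consists of all outputs except user $j$'s actions. We use three standard facts (Dwork & Roth, 2014, Chapter 3).

- **(P1)** `AboveThreshold` with threshold $T$ draws $Z_0\sim\mathrm{Lap}(2\Delta/\varepsilon_0)$. For each query $q_i$ it draws $Z_i\sim\mathrm{Lap}(4\Delta/\varepsilon_0)$. It answers $\perp$ until $q_i+Z_i\ge T+Z_0$, and then answers $\top$ and halts. For queries of sensitivity $\Delta$, the whole call is $\varepsilon_0$-DP.
- **(P2)** Sampling $f$ with probability proportional to $e^{\theta(f)}$ is $\varepsilon_0$-DP if each $\theta(f)$ has sensitivity at most $\varepsilon_0/2$ (McSherry & Talwar, 2007).
- **(P3)** An adaptive composition of $L$ mechanisms, each $\varepsilon_0$-DP, is $L\varepsilon_0$-DP. For $\delta>0$ it is also $\big(\sqrt{2L\log(1/\delta)}\,\varepsilon_0+L\varepsilon_0(e^{\varepsilon_0}-1),\delta\big)$-DP.

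## 3 THE FIXED-STATE TEMPLATE

`Priv-LazyGOLF` privately selects one hypothesis that is optimistic at the public initial state. It keeps that hypothesis until the data contradict it.

**Why one hypothesis is not enough.** Take $H=1$, states $\{1,2\}$, and hypotheses $f^1,f^2$ with $f^i(s,\text{safe})=1/2$ and $f^i(s,\text{risky})=\mathbf 1\{s=i\}$. Rewards are deterministic and $d=1$. Suppose the learner starts with $f^1$, the truth is $f^2$, and all users start in state 2. The learner always plays safe, never sees a contradiction, and incurs regret $K/2$.

Selecting afresh for every user would restore optimism. However, composing $K$ selections produces a noise margin of order $\sqrt K/\varepsilon$. We need one rarely updated object that serves all initial states.

## 4 OUR APPROACH: SPANNING THE CONFIDENCE SET

### 4.1 Multiscale Bellman Scores

Let $\Gamma=\{1,\frac12,\dots,2^{1-\Lambda}\}$. For $\gamma\in\Gamma$, let $\psi_\gamma(z)$ be $z/\gamma$ clipped to $[-1,1]$. Define
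$$\widehat{\mathcal E}^\gamma_{h,t}(f)=\max_{u\in\mathcal F_h}\sum_{i\le t}\Big[w_i\big(f_h(x_h^i)-r_h^i-V_{f,h+1}(s_{h+1}^i)\big)-\frac\gamma2w_i^2\Big],\qquad w_i=\psi_\gamma\big((f_h-u)(x_h^i)\big).\tag{1}$$
This score tracks the *energy*
$$S^\gamma_{h,t}(f)=\sum_{i\le t}\varphi_\gamma\big(e_h(f;x_h^i)\big),\qquad\varphi_\gamma(z)=\min\{z^2/\gamma,|z|\}.$$
A residual of size $\gamma$ contributes $\gamma$ to the energy, where the squared loss would give $\gamma^2$. The sensitivity of (1) is nevertheless constant. The fitting and switching scores are
$$\Phi_t(f)=\max_{t'\le t,\,h,\,\gamma}\big[\widehat{\mathcal E}^\gamma_{h,t'}(f)-\beta/\gamma\big]_+,\qquad\Psi_t(f)=\max_{h,\gamma}\big[\widehat{\mathcal E}^\gamma_{h,t}(f)-10\beta/\gamma\big].$$
In particular $\Phi_0=0$, and $\Phi_t$ is nondecreasing in $t$. All parameters are set in Section 5.

### 4.2 Hulls and Probes

Define the public classes
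$$\mathcal U=\{u\in\mathcal F_1:\dim(\mathcal F_1-u)\le D\},\qquad\mathcal C=\{f\in\mathcal F:f_1\in\mathcal U\}.$$
Since $\mathcal F$ is a product, $\mathcal F_1-Q_1^\star$ consists of first-stage residuals. Hence $Q^\star\in\mathcal C$.

For nonempty $\mathcal B\subseteq\mathcal U$, let $\overline{\mathcal B}$ and $\underline{\mathcal B}$ be its pointwise maximum and minimum. Set
$$w_{\mathcal B}=2\sqrt D\,(\overline{\mathcal B}-\underline{\mathcal B})+\rho,\qquad\mathrm{hull}(\mathcal B)=\{u\in\mathcal U:\ \underline{\mathcal B}-w_{\mathcal B}\le u\le\overline{\mathcal B}+w_{\mathcal B}\text{ everywhere}\},$$
and $\mathrm{hull}(\emptyset)=\emptyset$. For $\mathcal B\subseteq\mathcal C$, this notation refers to first components. Repeatedly adding a function from outside the current hull must stop within $n_0=D\Lambda+1$ additions (Lemma A.3).

In each epoch the learner publishes a *spanner* $\mathcal B\subseteq\mathcal C$ and an *ensemble* $\mathcal P\supseteq\mathcal B$. For an initial state $s$, let $x^+=(s,a^+)$ maximize $\overline{\mathcal B}+w_{\mathcal B}$ over actions. Put
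$$W(s)=\min\{1,w_{\mathcal B}(x^+)\},\qquad v(s)=\max_{g\in\mathcal P}V_{g,1}(s).$$
The user runs one of two policies.

- The **probe** plays $a^+$ and then follows $\pi_{g^+}$, where $g^+\in\mathcal B$ maximizes $g_1(x^+)$.
- The **greedy policy** is $\pi_g$ for a member $g\in\mathcal P$ attaining $v(s)$.

By the choice of $x^+$, and because values lie in $[0,1]$,
$$f_1\in\mathrm{hull}(\mathcal B)\ \Longrightarrow\ V_{f,1}(s)\le\overline{\mathcal B}(x^+)+W(s)\le v(s)+W(s).\tag{2}$$

### 4.3 The `Priv-SpanGOLF` Algorithm

Probes pay the inflation factor $\sqrt D$, so we use them only with probability $p$. The other episodes need an ensemble that is nearly optimistic on average. To obtain one, we raise the sampling weight of hypotheses that have been more optimistic than the ensemble. Define
$$\mathrm{adv}(f,s)=\mathbf 1\{f_1\in\mathrm{hull}(\mathcal B)\}\,\big[V_{f,1}(s)-v(s)-pW(s)-\rho\big]_+.$$
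By (2), $0\le\mathrm{adv}(f,s)\le W(s)$. Let $j(k)$ be the epoch of episode $k$. Write $W_k$ and $\mathrm{adv}_k(f)$ for these quantities at $s_1^k$ in that epoch. The sampling distribution on $\mathcal C$ is
$$\mu_t(f)\propto\exp\Big(\min\{G_t(f),\kappa\}-\frac{\varepsilon_0}{20}\Phi_t(f)\Big),\qquad G_t(f)=\sum_{k\le t}\frac{\mathrm{adv}_k(f)}{4\tau_{j(k)}}.\tag{3}$$

**Algorithm 1: `Priv-SpanGOLF`.** Every `AboveThreshold` call uses $\Delta=5$ and privacy level $\varepsilon_0$. Run epochs $j=1,\dots,M$ while episodes remain. Let $t$ be the number of episodes completed before the epoch.

1. **Span.** Set $\mathcal B=\emptyset$ and repeat the following.
   - Start a selector call of `AboveThreshold` with threshold $-\omega$.
   - In a public order, submit $-\Phi_t(f)$ for each $f\in\mathcal C$ with $f_1\notin\mathrm{hull}(\mathcal B)$.
   - If some $f$ receives $\top$, add it to $\mathcal B$. Otherwise leave the loop.

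   If $\mathcal B$ is still empty, add the first element of $\mathcal C$.
2. **Sample.** Draw $m$ hypotheses independently from $\mu_t$. Let $\mathcal P$ consist of $\mathcal B$ and these draws.
3. **Play.** Start a trigger call of `AboveThreshold` with threshold $0$. For $k=t+1,t+2,\dots$, observe $s_1^k$ and then draw $b_k\sim\mathrm{Bernoulli}(p)$. Run the probe if $b_k=1$ and the greedy policy otherwise. Submit
$$\max\Big\{\max_{g\in\mathcal P}\Psi_k(g)-10\omega,\ \ \sum_{i=t+1}^kW_i-2\tau_j\Big\}.\tag{4}$$
   The epoch ends at the first $\top$.

If epoch $M$ ends, keep using its decision rule and make no further private calls.

**Remark 4.1.** Like `Priv-LazyGOLF`, the algorithm is information-theoretic. The class $\mathcal U$ and the hull of a published set are computed from public information, but we make no claim about running time.

## 5 THEORETICAL GUARANTEES

Fix $\varepsilon\in(0,1]$, $\delta\in[0,1/2)$ and $\alpha\in(0,1/2)$. Set
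$$\beta=2\log\frac{8H\Lambda F^3}{\alpha},\quad\kappa=2(H+\log N),\quad M_0=90DH\Lambda^2+\lceil\kappa/p\rceil,\quad M=(\Lambda+1)M_0,\quad q=\frac{\kappa}{4M}.$$
We consider two tunings.

- **Tuning A** takes a public $\nu\ge1$ and uses $p=1/D$ and $m=\lceil\nu q^{-1}\log(4M/\alpha)\rceil$.
- **Tuning B** uses $p=1$ and $m=0$.

Let $L=M(n_0+m+2)$. Put $\varepsilon_0=\varepsilon/(4\sqrt{2L\log(2/\delta)})$ if $\delta>0$, and $\varepsilon_0=\varepsilon/L$ if $\delta=0$. Finally, set
$$\iota=\log\frac{4L(K+1)}\alpha,\qquad\tau=\frac{40\iota}{\varepsilon_0},\qquad\omega=\kappa\tau,\qquad\tau_j=2^{\lfloor(j-1)/M_0\rfloor}\tau.$$

**Theorem 5.1.** *Let Assumption 2.1 hold. Algorithm 1 is $(\varepsilon,\delta)$-JDP under either tuning, with the initial states part of the protected data. For $\delta>0$, each bound below holds with probability at least $1-\alpha$ against any adaptive adversary with pool $\mathcal X$.*

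*(a) If $\nu\ge\min\{\log(e|\mathcal X|),\ 6|\mathcal A|D^{5/2}\Lambda\log(eN)\}$, then Tuning A gives*
$$\mathsf{Reg}(K)\le O\big(H\sqrt{d\beta K}\big)+\widetilde O\Big(\frac{dD^{3/2}H(H+\log N)^{3/2}\sqrt\nu}{\varepsilon}\Big).$$
*In particular, $\nu=\log(eK)$ is valid for every sequence of initial states fixed in advance.*

*(b) For arbitrary $\mathcal X$ and $\mathcal A$, Tuning B gives*
$$\mathsf{Reg}(K)\le O\big(H\sqrt{dD\beta K}\big)+\widetilde O\Big(\frac{dD^{3/2}H(H+\log N)^{3/2}}{\varepsilon}\Big).$$

*For $\delta=0$, both statements hold with second term $\widetilde O\big(dD^{5/2}H(H+\log N)^2\nu/\varepsilon\big)$, where $\nu=1$ in (b). The notation $\widetilde O$ hides polylogarithms of $K,D,\kappa,\nu,1/\alpha$ and, when $\delta>0$, of $1/\delta$.*

**Comparison with prior work.** For one public initial state and $\delta>0$, Theorem 5.1 of Anonymous (2027) gives
$$\widetilde O\Big(H\sqrt{dK(1+\log F)}+d^{1/2}D^{1/4}H^{5/4}\sqrt{K(1+\log N)/\varepsilon}\Big).$$
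That setting is the case $|\mathcal X|=1$ of part (a). We keep the first term and replace the second by a term polylogarithmic in $K$, for a much larger family of environments. Our additive term has higher powers of $D$ and $\log N$, so for a fixed state and small $K$ the earlier bound can be smaller.

### 5.1 Proof Sketch

**Privacy.** At most $L$ private calls occur on every execution. Each user's actions are determined by the outputs of those calls, an independent coin, and that user's own record.

**Regret.** *Step 1: the spanner captures $Q_1^\star$.* The selector would accept $Q^\star$, so the spanning loop ends only when $Q_1^\star$ is in the hull. All published hypotheses have small energy at every scale. Their residuals on any $n$ episodes therefore sum to $O(H\sqrt{d\beta n}+dH\omega\Lambda)$, in which the privacy margin $\omega$ is additive.

*Step 2: probes control the widths.* A disagreement between two hypotheses at $x^+$ forces one of them to have residuals along the probe. About $pK$ episodes are probes, so $p\sum_kW_k\lesssim\sqrt D\,H\sqrt{d\beta pK}$ up to additive terms. The choice $p=1/D$ cancels the inflation.

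*Step 3: reweighting restores optimism.* At any initial state, hypotheses with positive advantage have mass at most $q$. The total weight in (3) thus grows slowly, which bounds the cumulative advantage of $Q^\star$ by $O(\omega+p\sum_kW_k)$.

Appendices A and B contain the full proof.

## 6 EXTENSION TO INFINITE CLASSES

Let $\mathcal F$ be possibly infinite, and define $d$ and $\mathcal U$ from the full class. Suppose $\mathcal F_h'\subseteq\mathcal F_h$ are finite public $1/K$-nets in the supremum norm. Suppose also that $\mathcal F_1'$ contains a $1/K$-net $\mathcal U'\subseteq\mathcal U$ of $\mathcal U$.

**Theorem 6.1.** *Let $\mathcal F$ satisfy Assumption 2.1. Run Algorithm 1 with $\mathcal F_h'$ and $\mathcal U'$ in place of $\mathcal F_h$ and $\mathcal U$, with $N$ and $F$ computed from the nets, and with $\beta$ increased by $2$. Then the conclusions of Theorem 5.1 hold.*

*In particular, suppose each $\mathcal F_h$ lies in an $n$-dimensional linear space. Then for $\delta>0$ and any sequence of initial states fixed in advance, regret $\widetilde O(nH\sqrt K+n^4H^{5/2}/\varepsilon)$ is attainable.*

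The leading term here matches the non-private bound of Zanette et al. (2020) for zero inherent Bellman error.

## 7 CONCLUDING REMARKS

**Unrestricted adaptive adversaries.** When both $\mathcal X$ and $\mathcal A$ are unrestricted, our leading term loses a factor $\sqrt D$. We do not know whether an additive privacy cost requires this loss.

**The additive term.** We have not optimized its polynomial factors, and we claim no matching lower bound.

## A NON-PRIVATE INGREDIENTS

Write $B_\gamma=\beta/\gamma+\omega$. The parameter choices give $1\le\tau\le\omega$ and $1\le\beta\le2\iota+3\kappa\le\omega$.

### A.1 Uniform Convergence

**Lemma A.1.** *On an event $\mathcal G_{\mathsf{stat}}$ of probability at least $1-\alpha/4$, for all $f,h,t$ and $\gamma\in\Gamma$,*
$$\tfrac14S^\gamma_{h,t}(f)-\beta/\gamma\ \le\ \widehat{\mathcal E}^\gamma_{h,t}(f)\ \le\ S^\gamma_{h,t}(f)+\beta/\gamma.\tag{5}$$
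*In particular, $\Phi_t(Q^\star)=0$ for all $t$.*

*Proof.* Fix $h,\gamma,f_h,f_{h+1},u$, and write $e_i=e_h(f;x_h^i)$. The summand in (1) equals $w_ie_i+w_i\xi_i-\gamma w_i^2/2$, where
$$\xi_i=[\mathcal T_hf_{h+1}](x_h^i)-r_h^i-V_{f,h+1}(s_{h+1}^i).$$
Given the history through $x_h^i$, the weight $w_i$ is fixed, and $\xi_i$ is centered with range of length at most 2. By Hoeffding's lemma, $\exp(\theta\sum_{i\le t}w_i\xi_i-\frac{\theta^2}2\sum_{i\le t}w_i^2)$ is a supermartingale.

Take $\theta=\pm\gamma/2$. Ville's inequality and a union bound over at most $2H\Lambda F^3$ choices show that, with probability at least $1-\alpha/4$,
$$\Big|\sum_{i\le t}w_i\xi_i\Big|\le\frac\gamma4\sum_{i\le t}w_i^2+\frac\beta\gamma\qquad\text{for all }t\text{ and all choices}.$$
For $|w|\le1$ we have $we-\gamma w^2/4\le\varphi_\gamma(e)$, which gives the upper bound.

For the lower bound, choose $u=\mathcal T_hf_{h+1}$. Then $w_i=\psi_\gamma(e_i)$, so $w_ie_i=\varphi_\gamma(e_i)\ge\gamma w_i^2$. Hence $w_ie_i-\frac34\gamma w_i^2\ge\frac14\varphi_\gamma(e_i)$.

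The last claim holds because $Q^\star$ has zero residuals. ∎

### A.2 A Multiscale Eluder Bound

**Lemma A.2.** *Fix $h$ and $n\le K$. Let $f^1,\dots,f^n\in\mathcal F$ satisfy $S^\gamma_{h,k-1}(f^k)\le44B_\gamma$ for all $k\le n$ and $\gamma\in\Gamma$. Put $z_k=|e_h(f^k;x_h^k)|$. Then, for every $I\subseteq[n]$ and $\gamma\in\Gamma$,*
$$\sum_{k\in I}z_k\le20\sqrt{d\beta|I|}+89d\omega\Lambda,\qquad\sum_{k\le n}\varphi_\gamma(z_k)\le90d\Lambda B_\gamma.$$

The statement is deterministic, so $f^k$ may depend on the entire execution.

*Proof.* Fix $y\in[\rho,1]$ and choose $\gamma'\in\Gamma\cap[y,2y]$. Since $\min\{z^2,y^2\}\le\gamma'\varphi_{\gamma'}(z)$,
$$\sum_{i<k}\min\{e_h(f^k;x_h^i)^2,y^2\}\le88(\beta+\omega y).\tag{6}$$
Process the indices with $z_k>y$ in increasing order. Put $k$ in the first bucket, possibly empty, whose current members $i$ satisfy $\sum_ie_h(f^k;x_h^i)^2\le y^2$.

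A bucket that refuses $k$ contributes at least $y^2$ to (6). So at most $88(\beta+\omega y)/y^2+1$ buckets are ever used. Each bucket is a sequence as in Definition 2.2 at scale $y$, and so has at most $d$ members. Therefore
$$n(y):=\#\{k:z_k>y\}\le89d\,(\beta/y^2+\omega/y).$$

We now integrate over $y$, using $\int_\rho^1dy/y\le\Lambda/2$ and $\int_0^\infty\min\{a,c/y^2\}\,dy=2\sqrt{ac}$. First,
$$\sum_{k\in I}z_k\le|I|\rho+\int_\rho^1\min\{|I|,n(y)\}\,dy\le\sqrt{|I|}+2\sqrt{89d\beta|I|}+89d\omega\Lambda.$$
Second, $\varphi_\gamma'(y)\le2\min\{y/\gamma,1\}$ gives $n(y)\varphi_\gamma'(y)\le178dB_\gamma/y$. Hence
$$\sum_k\varphi_\gamma(z_k)\le K\rho^2/\gamma+89d\Lambda B_\gamma\le90d\Lambda B_\gamma.\qquad∎$$

### A.3 Small Spanners

**Lemma A.3.** *If $u_0,\dots,u_n\in\mathcal U$ and $u_j\notin\mathrm{hull}(\{u_0,\dots,u_{j-1}\})$ for all $j\ge1$, then $n\le D\Lambda$. Consequently, every nonempty $R\subseteq\mathcal U$ is contained in the hull of at most $n_0$ of its own members.*

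*Proof.* Let $x_j$ be a point at which $u_j$ violates the hull constraint, and put $y_j=|u_j(x_j)-u_0(x_j)|$. The value $u_0(x_j)$ lies between the minimum and maximum of the earlier functions. Thus
$$y_j>\rho+2\sqrt D\max_{i<j}|u_i(x_j)-u_0(x_j)|.\tag{7}$$
The $\Lambda$ intervals $(\sigma,2\sigma]$ with $\sigma=2^r\rho$ and $0\le r<\Lambda$ cover $(\rho,1]$. If $n>D\Lambda$, one of them contains $y_j$ for $D+1$ indices.

List these indices in *decreasing* order $j_1>\dots>j_{D+1}$, and let $\phi_r=u_{j_r}-u_0$. For $l<r$, inequality (7) at $x_{j_l}$ gives $|\phi_r(x_{j_l})|\le\sigma/\sqrt D$. Therefore
$$\sum_{l<r}\phi_r(x_{j_l})^2\le\sigma^2,\qquad|\phi_r(x_{j_r})|>\sigma.$$
So $\dim(\mathcal F_1-u_0)\ge D+1$, contradicting $u_0\in\mathcal U$.

For the last claim, keep adding members of $R$ that lie outside the current hull. ∎

### A.4 The Regret of One Episode

**Lemma A.4.** *Fix $\mathcal B$, $\mathcal P$ and $s$, with $Q_1^\star\in\mathrm{hull}(\mathcal B)$. For a policy $\pi$, let $\overline Y=\mathbb E^\pi[\sum_h\max_{g\in\mathcal P}|e_h(g;x_h)|\mid s_1=s]$.*

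*(i) If $\pi$ is the probe, then $W(s)\le4\sqrt D\,\overline Y+\rho$ and $V_1^\star(s)-V_1^\pi(s)\le W(s)+\overline Y$.*

*(ii) If $\pi$ is the greedy policy, then $V_1^\star(s)-V_1^\pi(s)\le\mathrm{adv}(Q^\star,s)+pW(s)+\rho+\overline Y$.*

*Proof.* Let $x$ be the first state–action pair under $\pi$. For any $f$, telescoping gives
$$f_1(x)-V_1^\pi(s)=\sum_h\mathbb E^\pi e_h(f;x_h)+\sum_{h\ge2}\mathbb E^\pi\big[V_{f,h}(s_h)-f_h(x_h)\big].$$
The last sum is nonnegative, and it vanishes if $\pi$ follows $\pi_f$ after the first stage. So every $g\in\mathcal P$ has $g_1(x)\ge V_1^\pi(s)-\overline Y$. The member that $\pi$ follows also has $g_1(x)\le V_1^\pi(s)+\overline Y$.

For the probe, this yields
$$V_1^\pi(s)-\overline Y\le\underline{\mathcal B}(x^+)\le\overline{\mathcal B}(x^+)\le V_1^\pi(s)+\overline Y.$$
The bound on $W(s)$ follows from its definition. The regret bound follows from (2) with $f=Q^\star$.

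For the greedy policy, we get $v(s)\le V_1^\pi(s)+\overline Y$. The definition of the advantage gives $V_1^\star(s)\le v(s)+\mathrm{adv}(Q^\star,s)+pW(s)+\rho$, which proves (ii). ∎

## B PROOF OF THEOREM 5.1

### B.1 Privacy

**Proposition B.1.** *Algorithm 1 is $(\varepsilon,\delta)$-JDP.*

*Proof.* Fix the coins $b_k$, which are independent of the data. The transcript is the list of outputs of all selector calls, draws and trigger calls.

A transcript prefix determines the epoch boundaries, spanners and ensembles so far. Given that prefix, user $k$'s trajectory, $W_k$ and $\mathrm{adv}_k$ are functions of that user's record alone. This remains true during a trigger call, because the decision rule is unchanged while the answers are $\perp$.

Each summand of (1) lies in $[-5/2,2]$, and $W_k\in[0,1]$. Taking maxima does not increase sensitivity. Hence $\Phi_t$, $\Psi_t$ and the query (4) have sensitivity at most 5. By (P1), each selector or trigger call is $\varepsilon_0$-DP.

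The exponent in (3) has sensitivity at most $1/(4\tau)+\varepsilon_0/4\le\varepsilon_0/2$. By (P2), each draw is $\varepsilon_0$-DP.

By Lemma A.3, an epoch makes at most $n_0+1$ selector calls, whatever the data and noise. It also makes $m$ draws and one trigger call. There are thus at most $L$ calls, and (P3) makes the transcript $(\varepsilon,\delta)$-DP.

The other users' actions are functions of the transcript and their own records. JDP follows by post-processing, which is the billboard argument of Hsu et al. (2016). ∎

### B.2 The Accuracy Event

Let $\mathcal G_{\mathsf{priv}}$ be the event that all of the following hold:

- every trigger noise has magnitude at most $\tau/2$;
- every selector noise has magnitude at most $\omega/2$;
- every draw $g\sim\mu_t$ made while $\Phi_t(Q^\star)=0$ has $\Phi_t(g)\le2\omega$.

All Laplace scales are at most $20/\varepsilon_0$. Given the past, a trigger call therefore fails with probability at most $(K+1)e^{-\iota}$. A selector call fails with probability at most $(N+1)e^{-\kappa\iota}\le e^{-\iota}$. When $\Phi_t(Q^\star)=0$, the normalizer in (3) is at least 1, so a draw fails with probability at most $Ne^{\kappa-4\kappa\iota}\le e^{-\iota}$. A union bound over $L$ calls gives $\mathbb P(\mathcal G_{\mathsf{priv}})\ge1-\alpha/4$.

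**Lemma B.2.** *On $\mathcal G_{\mathsf{stat}}\cap\mathcal G_{\mathsf{priv}}$, consider an epoch $j\le M$ consisting of episodes $t+1,\dots,t'$.*

*(i) $Q_1^\star\in\mathrm{hull}(\mathcal B)$.*

*(ii) $S^\gamma_{h,k-1}(g)\le44B_\gamma$ for all $g\in\mathcal P$, all $h,\gamma$, and all $k$ in the epoch.*

*(iii) $\sum_{k=t+1}^{t'}W_k\le4\tau_j$.*

*(iv) If the epoch ends with $\top$, it is of at least one of two types. A* width epoch *has $\sum_{k=t+1}^{t'}W_k\ge\tau_j$. A* loss epoch *has $S^\gamma_{h,t'}(g)-S^\gamma_{h,t}(g)\ge B_\gamma$ for some $g\in\mathcal P$, $h$ and $\gamma$.*

*Proof.* If $Q^\star$ is submitted to a selector, its query equals $0$ and it receives $\top$. The last selector call of the epoch returns no $\top$, so $Q^\star$ was not among its candidates. This proves (i), and shows that the fallback for an empty $\mathcal B$ is not used.

Every accepted or drawn $g$ has $\Phi_t(g)\le2\omega$. By (5),
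$$S^\gamma_{h,t}(g)\le8B_\gamma\qquad\text{for all }g\in\mathcal P,\ h,\ \gamma.\tag{8}$$

An answer $\perp$ after episode $k$ means that (4) is at most $\tau$. Then $\Psi_k(g)\le11\omega$, and (5) gives $S^\gamma_{h,k}(g)\le44B_\gamma$. Together with (8), this proves (ii). The same answer gives $\sum_{i=t+1}^kW_i\le3\tau_j$. The last episode of the epoch adds at most $1\le\tau_j$, which proves (iii).

An answer $\top$ means that (4) is at least $-\tau$. So either the width sum is at least $\tau_j$, or $\Psi_{t'}(g)\ge9\omega$ for some $g\in\mathcal P$. In the second case, (5) gives $S^\gamma_{h,t'}(g)\ge9B_\gamma$ for some $h,\gamma$. Subtracting (8) proves (iv). ∎

### B.3 Counting Epochs

**Lemma B.3.** *On $\mathcal G_{\mathsf{stat}}\cap\mathcal G_{\mathsf{priv}}$, the $M$-th trigger never fires. The last epoch $J$ satisfies*
$$\kappa\tau_J\le\omega+2p\sum_{k\le K}W_k.$$

*Proof.* Consider the episodes belonging to epochs $1,\dots,M$. Assign each loss epoch to a pair $(h,\gamma)$ that witnesses it.

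Fix such a pair. In each epoch assigned to it, let $f^k$ be the witnessing hypothesis. In other epochs, let $f^k$ be any member of the current ensemble. By Lemma B.2(ii), Lemma A.2 applies. Each assigned epoch contributes at least $B_\gamma$ to a sum that is at most $90d\Lambda B_\gamma$. Summing over the $H\Lambda$ pairs, there are at most $90dH\Lambda^2$ loss epochs.

Call a block of $M_0$ epochs with a common $\tau_j$ a *phase*. A phase whose epochs all end with $\top$ must then contain at least $\kappa/p$ width epochs. In the final phase, $\tau_j=2^\Lambda\tau>K$, so no width epoch is possible. Hence the $M$-th trigger cannot fire.

If $J$ lies in the first phase, then $\kappa\tau_J=\omega$. Otherwise the preceding phase is complete, and $\sum_kW_k\ge(\kappa/p)(\tau_J/2)$. ∎

### B.4 The Cumulative Advantage of $Q^\star$

This subsection concerns Tuning A only.

**Lemma B.4.** *Suppose $\nu$ satisfies the condition in Theorem 5.1(a). On an event $\mathcal G_{\mathsf{net}}$ of probability at least $1-\alpha/4$, every epoch, with its sampling distribution $\mu$, satisfies*
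$$\mu\{f:\mathrm{adv}(f,s)>0\}\le q\qquad\text{for all }s\in\mathcal X.$$

*Proof.* Condition on the history before the draws of one epoch. It suffices to bound the failure probability by $\alpha/(4M)$.

*Case 1: $\nu\ge\log(e|\mathcal X|)$.* For $s\in\mathcal X$, let $\theta_s$ be the largest number with $\mu\{V_{f,1}(s)\ge\theta_s\}\ge q$. The support of $\mu$ is finite, so $\mu\{V_{f,1}(s)>\theta_s\}<q$.

Except with probability $|\mathcal X|e^{-qm}\le\alpha/(4M)$, the draws give $v(s)\ge\theta_s$ for every $s\in\mathcal X$. A positive advantage then requires $V_{f,1}(s)>\theta_s$, and the claim follows.

*Case 2: $\nu\ge6|\mathcal A|D^{5/2}\Lambda\log(eN)$.* Put $n_1=\lceil2\sqrt D/p\rceil\le3D^{3/2}$ and $q'=q/(|\mathcal A|n_1)$. There are at most $N^{n_0}$ hulls of nonempty sets of size at most $n_0$. Since $n_0\le2D\Lambda$,
$$q'm\ge n_0\log N+\log(4M/\alpha).$$
So, except with probability $\alpha/(4M)$, each such hull with $\mu\{f_1\in\mathrm{hull}\}\ge q'$ contains the first component of a draw. Assume this event.

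Fix $s$, and abbreviate $v=v(s)$ and $W=W(s)$. If $\mathrm{adv}(f,s)>0$, then by (2) some action $a$ has
$$f_1(s,a)\in(v+pW+\rho,\ v+W].$$
Split this interval into $n_1$ pieces of length at most $pW/(2\sqrt D)$. For an action $a$ and a piece $I$, let $R=\{u\in\mathcal U:u(s,a)\in I\}$.

Suppose that $\mu\{f_1\in R\}\ge q'$. By Lemma A.3, $R\subseteq\mathrm{hull}(\mathcal B')$ for some $\mathcal B'\subseteq R$ of size at most $n_0$. Some draw $g$ then has $g_1\in\mathrm{hull}(\mathcal B')$, and so
$$g_1(s,a)\ge\underline{\mathcal B'}(s,a)-pW-\rho>v.$$
This contradicts $g\in\mathcal P$. Hence each of the $|\mathcal A|n_1$ sets $R$ has mass below $q'$, and their total mass is at most $q$. ∎

**Lemma B.5.** *On $\mathcal G_{\mathsf{stat}}\cap\mathcal G_{\mathsf{priv}}\cap\mathcal G_{\mathsf{net}}$,*
$$\sum_{k\le K}\mathrm{adv}_k(Q^\star)\le4\omega+8p\sum_{k\le K}W_k.$$

*Proof.* Let $\mathcal Z_t$ be the normalizer in (3), so $\mathcal Z_0\le N$. Consider an epoch with episodes $t+1,\dots,t'$, and put $\zeta(f)=G_{t'}(f)-G_t(f)$.

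Since $\mathrm{adv}_k\le W_k$, Lemma B.2(iii) gives $0\le\zeta\le1$. Lemma B.4 gives $\mathbb E_{f\sim\mu_t}\mathrm{adv}_k(f)\le qW_k$ for each $k$ in the epoch, so $\mathbb E_{\mu_t}\zeta\le q$. Because $\Phi_t$ is nondecreasing,
$$\mathcal Z_{t'}/\mathcal Z_t\le\mathbb E_{\mu_t}e^{\zeta}\le1+2q.$$
Multiplying over at most $M$ epochs gives $\mathcal Z_K\le Ne^{2qM}=Ne^{\kappa/2}<e^\kappa$.

On the other hand, $\Phi_K(Q^\star)=0$ gives $\mathcal Z_K\ge\exp(\min\{G_K(Q^\star),\kappa\})$. Thus $G_K(Q^\star)<\kappa$, and $\sum_k\mathrm{adv}_k(Q^\star)\le4\kappa\tau_J$. Now apply Lemma B.3. ∎

### B.5 Completing the Proof

Let $\mathcal P_k$ be the ensemble used in episode $k$, and define
$$Y_k=\sum_h\max_{g\in\mathcal P_k}|e_h(g;x_h^k)|\in[0,H].$$
Let $\overline Y_k$ be its conditional mean given the past, $s_1^k$ and $b_k$.

**Martingale bounds.** A variable $X\in[0,c]$ with conditional mean $\overline X$ satisfies, conditionally, $\mathbb Ee^{-X/c}\le e^{-\overline X/(2c)}$ and $\mathbb Ee^{X/c}\le e^{2\overline X/c}$. Put $\ell=\log(16/\alpha)\le\omega$. By Markov's inequality, the following hold together on an event $\mathcal G_{\mathsf{mart}}$ of probability at least $1-\alpha/4$:
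$$\sum_k\overline Y_k\le2\sum_kY_k+2H\ell,\qquad\sum_kb_k\overline Y_k\le2\sum_kb_kY_k+2H\ell,$$
$$p\sum_kW_k\le2\sum_kb_kW_k+2\ell,\qquad\sum_kb_k\le2pK+\ell.$$
The third inequality uses the fact that $b_k$ is drawn after $s_1^k$ is chosen.

We now work on the intersection of the four good events, omitting $\mathcal G_{\mathsf{net}}$ under Tuning B. It has probability at least $1-\alpha$. By Lemma B.3, the conclusions of Lemma B.2 cover all $K$ episodes.

**Residuals.** For each $h$, apply Lemma A.2 with $f^k$ attaining the stage-$h$ maximum in $Y_k$. With $\Xi=dH\omega\Lambda$, this gives
$$\sum_{k\in I}Y_k\le20H\sqrt{d\beta|I|}+89\,\Xi\qquad\text{for all }I\subseteq[K].$$
Take $I=[K]$ and $I=\{k:b_k=1\}$. Since $\beta,\ell\le\omega$,
$$\sum_k\overline Y_k\lesssim H\sqrt{d\beta K}+\Xi,\qquad\sum_kb_k\overline Y_k\lesssim H\sqrt{d\beta pK}+\Xi.\tag{9}$$

**Widths.** Lemma A.4(i) gives $\sum_kb_kW_k\le4\sqrt D\sum_kb_k\overline Y_k+\sqrt K$. Both tunings have $pD\ge1$. Hence (9) and the third martingale bound yield
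$$\sum_kb_kW_k+p\sum_kW_k\lesssim H\sqrt{pD\,d\beta K}+\sqrt D\,\Xi.\tag{10}$$

**Regret.** Summing Lemma A.4 over the episodes,
$$\mathsf{Reg}(K)\le\sum_k\overline Y_k+\sum_kb_kW_k+\sum_k(1-b_k)\big(\mathrm{adv}_k(Q^\star)+pW_k+\rho\big).$$
The last sum vanishes under Tuning B. Under Tuning A, Lemma B.5 bounds it by $4\omega+9p\sum_kW_k+\sqrt K$. In both cases, (9) and (10) give
$$\mathsf{Reg}(K)\lesssim H\sqrt{pD\,d\beta K}+\sqrt D\,dH\omega\Lambda.\tag{11}$$

**Parameters.** Since $H\le\kappa$ and $1/p\le D$, we have $M=\widetilde O(D\kappa)$ and $1/q=\widetilde O(D)$. Thus $L=\widetilde O(\nu D^2\kappa)$, with $\nu=1$ under Tuning B. It follows that
$$\omega=\widetilde O\big(D\kappa^{3/2}\sqrt\nu/\varepsilon\big)\ \text{ if }\delta>0,\qquad\omega=\widetilde O\big(D^2\kappa^2\nu/\varepsilon\big)\ \text{ if }\delta=0.$$
Substituting into (11), with $p=1/D$ or $p=1$, proves the regret bounds. Proposition B.1 gives privacy. ∎

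## C PROOF OF THEOREM 6.1

The nets are subsets of the original classes, so Lemmas A.2 and A.3 and Proposition B.1 remain valid. Two steps need changes. Let $\beta_0=\beta-2$ be the radius before the increase. The martingale bound in the proof of Lemma A.1 holds with $\beta_0$, and $\beta\le\omega$ still holds.

**The lower bound in (5).** Choose $u\in\mathcal F_h'$ within $1/K$ of $\mathcal T_hf_{h+1}$, and put $e_i'=(f_h-u)(x_h^i)$. Then $|e_i'-e_i|\le1/K$. Since $\varphi_\gamma$ is 2-Lipschitz,
$$w_ie_i-\tfrac34\gamma w_i^2\ge\tfrac14\varphi_\gamma(e_i')-\tfrac1K\ge\tfrac14\varphi_\gamma(e_i)-\tfrac3{2K}.$$
The total loss is at most $3/2\le2/\gamma$, which the increase in $\beta$ absorbs.

**The comparator.** Choose $f^\circ\in\mathcal U'\times\prod_{h\ge2}\mathcal F_h'$ within $1/K$ of $Q^\star$ at every stage. Its residuals are at most $2/K$ in magnitude. Therefore $\widehat{\mathcal E}^\gamma_{h,t}(f^\circ)\le2+\beta_0/\gamma\le\beta/\gamma$, and $\Phi_t(f^\circ)=0$.

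Replace $Q^\star$ by $f^\circ$, and $V_1^\star$ by $V_{f^\circ,1}$, in Lemma A.4 and Appendix B. Those arguments use only that the comparator lies in $\mathcal C$ and has fitting score zero. Since $V_1^\star\le V_{f^\circ,1}+1/K$, the regret increases by at most 1.

**Linear classes.** By a volume argument, any subset of the unit ball of an $n$-dimensional normed space contains a $1/K$-net of itself of size at most $(1+2K)^n$. So $\log F=\widetilde O(n)$ and $\kappa=\widetilde O(nH)$.

By completeness, the stage-$h$ residuals lie in the supremum-norm unit ball of the same $n$-dimensional space. In an Auerbach basis, they are linear functions whose features and parameters have Euclidean norm at most $\sqrt n$. The eluder dimension of such a class at scale $\rho$ is $O(n\log(2nK))$ (Russo & Van Roy, 2013). Taking $D$ of this order and $\nu=\log(eK)$ in part (a) gives the stated bound. ∎
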